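# Necessary and sufficient conditions for consistency and loss efficiency of Bayesian variable selection based on g-prior when all the models are false

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection with Zellner's g-prior when no candidate linear model is true. Let $n$ be the sample size, $p$ the number of regressors, and $\Delta$ a lower bound on the order of the squared distance from the true mean to the nearest model. For all-subsets selection and any error distribution with finite variance, the method is consistent and loss efficient over all designs and means if and only if $p\log(1+g)=o(\Delta)$. For $p\asymp n^b$ and $\Delta=n^{1-s}$, this replaces the known sufficient condition $s<(1-b)/2$ by the exact condition $s<1-b$. More generally, we allow any $p$, including $p>n$, with a bound on the model size. A second term then enters the condition, and we express it through the quantiles of the errors. For regular unimodal errors, such as normal, Laplace or Student errors, no selection rule can avoid this term. We also find the exact condition for the usual mixtures of g-priors and for empirical Bayes choices of $g$.

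**Keywords** Model selection consistency · Loss efficiency · Misspecification · Heavy tails · g-prior

## 1 Introduction

A linear regression model is seldom exactly true. A variable selection rule should therefore be judged by how close it comes to the best of its candidates. We determine when Bayesian selection with a g-prior does as well as the best candidate in large samples.

Suppose that
$$y=\mu+\xi,$$
where $\mu\in\mathbb R^n$ is unknown and the errors $\xi_1,\dots,\xi_n$ are i.i.d. Their distribution $F$ does not depend on $n$ and has mean zero and unknown variance $\sigma^2\in(0,\infty)$. The design $X$ is a nonrandom matrix with at most $p$ centered columns.

Fix $1\le k\le\min(p,n-2)$. The model space $\mathcal A$ consists of all sets $\alpha$ of at most $k$ linearly independent columns, including the empty set. Thus $k=p$ gives all-subsets selection. Under model $\alpha$, the vector $y$ is taken to be $N_n(\mathbf 1\beta_0+X_\alpha\beta_\alpha,\sigma^2I)$, with the prior of Zellner (1986),
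$$\pi(\beta_0,\sigma^2)\propto\sigma^{-2},\qquad \beta_\alpha\mid\beta_0,\sigma^2\sim N\big(0,g\sigma^2(X_\alpha'X_\alpha)^{-1}\big).$$

Let $P_\alpha$ be the projection onto the span of $\mathbf 1$ and $X_\alpha$. Put $S_\alpha=\|(I-P_\alpha)y\|^2$ and $T=S_\emptyset$. Up to a factor depending only on $n$, the marginal likelihood is (Liang et al. 2008)
$$m_\alpha(g)=(1+g)^{-|\alpha|/2}\Big\{S_\alpha+\frac{T-S_\alpha}{1+g}\Big\}^{-(n-1)/2}.\tag{1}$$
Given prior model probabilities $w_\alpha$, the *g-prior rule* chooses a model $\hat\alpha$ of highest posterior probability. Equivalently, it minimizes
$$\Psi(\alpha)=-2\log w_\alpha+|\alpha|\log(1+g)+(n-1)\log(S_\alpha+T/g).\tag{2}$$

We assess a model by its distance from the truth and by its loss,
$$D(\alpha)=\|(I-P_\alpha)\mu\|^2,\qquad L(\alpha)=\|\mu-\hat\mu_\alpha\|^2,\qquad \hat\mu_\alpha=(1-a)\bar y\mathbf 1+aP_\alpha y.$$
Here $a=1$ gives the least squares estimator and $a=g/(1+g)$ gives the Bayes estimator. Write $D_*=\min_\alpha D(\alpha)$. Mukhopadhyay, Samanta and Chakrabarti (2015), cited below as MSC, call a rule *consistent* if
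$$D(\hat\alpha)/D_*\xrightarrow{p}1.\tag{3}$$
Following Li (1987) and Shao (1997), they call it *loss efficient* if
$$L(\hat\alpha)\big/\min_\alpha L(\alpha)\xrightarrow{p}1.\tag{4}$$

Theorem 1 of MSC proves (3) for normal errors when $k=p=O(n^b)$, $g=cn^r$ and $D_*$ is at least of order $n^{1-s}$, where
$$s<(1-b)/2.$$
Their Theorem 3 proves (4) if also $r>s$. Their Theorems 2 and 4 treat non-normal errors under at least four moments and a summability condition over the model space. They leave open the general non-normal case, mixtures of g-priors and empirical Bayes choices of $g$, and they do not treat $p\ge n$. The closest later result known to us is Theorem 5.1 of Mukhopadhyay (2015). It gives (3) for a scaled inverse chi-square mixture and errors with four moments, again for $s<(1-b)/2$.

Most other work on the g-prior concerns the posterior probability of one distinguished model; see Fernández et al. (2001), Liang et al. (2008) and Rossell (2022). For false models there are oracle inequalities for penalized least squares, such as those of Baraud (2000), Birgé and Massart (2001) and Zhang et al. (2026). These adapt to the size of the best model, but they require a penalty large enough for the model collection and the error tails. The g-prior need not supply such a penalty. For instance, the inequality of Zhang et al. (2026) has leading constant 2 and, for Laplace errors, uses a penalty of order $\{k\log(ep/k)\}^2$ at size $k$.

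In Sect. 2 we give a necessary and sufficient condition for (3) and (4). We also find the worst limiting ratio at the boundary of this condition and prove a lower bound for all selection rules. Section 3 treats mixtures and empirical Bayes. Section 4 discusses the choice of $g$, and Sect. 5 concludes. Proofs not given in Sect. 2 are in the Appendix (Sect. 6).

## 2 The "Model False" case

The quantities $p,k,g,X,\mu$ may all depend on $n$, and we assume $\inf_n g>0$. The rule and the ratios (3) and (4) are scale invariant, so we take $\sigma=1$ in the analysis. The letters $c$ and $C$ denote positive constants free of $n$.

Let $0<\Delta=\Delta_n\le n$. A sequence $(X,\mu)$ is *admissible* if

(A.1) $\|\mu\|^2=O(n)$;

(A.2) $\liminf_n D_*/\Delta>0$.

We call a rule *$\Delta$-consistent* if (3) holds for every admissible sequence, and *$\Delta$-efficient* if (4) does. The theorems of MSC are statements of this form with $\Delta=n^{1-s}$. For the model prior we assume

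(A.3) for every design, $\max_{\alpha,\alpha'}\log(w_\alpha/w_{\alpha'})\le\Omega$, where $\Omega=o(\Delta)$.

This is weaker than the corresponding assumption of MSC.

Two quantities govern the results. The first is the largest dimension penalty in (2),
$$\Lambda=k\log(1+g).$$
The second measures how much noise a model can fit. Put
$$N=\min(n,p),\qquad H=\min\{n,\;k\log(ep/k)\},$$
$$q(u)=\inf\{x\ge0:P(\xi_1^2>x)\le u\},\qquad \bar q(v)=\frac1v\int_0^vq(u)\,du.$$
Since $H\le N$, there is a unique $\varepsilon\in(0,1]$ with $\varepsilon\log(e/\varepsilon)=H/N$. If $p\le n$, it is $\varepsilon=k/p$. Define
$$\Phi=H\max_{\varepsilon\le v\le1}\frac{\bar q(v)}{\log(e/v)}.\tag{5}$$
The function $\bar q$ is nonincreasing, $v\bar q(v)$ is nondecreasing, and $\bar q(1)=1$. Consequently
$$k\le k\log(eN/k)\le H\le\Phi\le N.\tag{6}$$

Our sufficiency results hold for every $F$. For some converses we require $F$ to be *regular*. By this we mean that $F$ has a unimodal density and that $\bar q(v)\le C_F\,q(v)$ for $0<v\le1/2$.

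*Remark 1* The normal, uniform, logistic and Laplace distributions are regular, as is Student's $t_\nu$ for $\nu>2$. Substitution in (5) gives the following orders.

| Errors | $\bar q(v)$ | $\Phi$ for $p\le n$ | $\Phi$ for $p>n$ |
|---|---|---|---|
| Normal | $\log(e/v)$ | $k\log(ep/k)$ | $H$ |
| Laplace | $\log^2(e/v)$ | $k\log^2(ep/k)$ | $H\log(en/H)$ |
| $t_\nu$ | $v^{-2/\nu}$ | $k(p/k)^{2/\nu}$ | $n^{2/\nu}\{H/\log(en/H)\}^{1-2/\nu}$ |

Comminges et al. (2021) obtained the orders in the third column as minimax rates over classes of error distributions in the sparse sequence model, where the design is the identity. Here the design is arbitrary, and the lower bounds hold for each fixed regular $F$.

### 2.1 Consistency

Our main result is the following.

**Theorem 1** *Consider the g-prior rule and assume* (A.3).

**(a)** *The rule is $\Delta$-consistent if*
$$\Lambda+\Phi=o(\Delta).\tag{7}$$

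**(b)** *If the rule is $\Delta$-consistent, then $\Lambda=o(\Delta)$. If in addition $p=O(k)$ or $F$ is regular, then* (7) *holds.*

Let $\tilde P_\alpha$ be the projection onto the span of $\mathbf 1$, $\mu$ and $X_\alpha$, and let $W=\max_\alpha\|\tilde P_\alpha\xi\|^2$. Part (a) rests on the next lemma.

**Lemma 1** *There is a universal constant $C$ such that $EW\le C\Phi$ for all $F$, $X$ and $\mu$.*

Lemma 1 and Theorem 1(b) are proved in the Appendix.

*Proof of Theorem 1(a).* We have
$$S_\alpha=\|\xi\|^2+D(\alpha)+2\xi'(I-P_\alpha)\mu-\|P_\alpha\xi\|^2.$$
The vector $(I-P_\alpha)\mu$ lies in the range of $\tilde P_\alpha$. So the last two terms together are at most $2\sqrt{D(\alpha)W}+W$ in absolute value. Lemma 1, (7) and (A.2) give $W=o_p(D_*)$. Hence, uniformly in $\alpha$,
$$S_\alpha=\|\xi\|^2+D(\alpha)\{1+o_p(1)\}.\tag{8}$$

Let $\alpha_*$ minimize $D$. From $\Psi(\hat\alpha)\le\Psi(\alpha_*)$ we get
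$$S_{\hat\alpha}-S_{\alpha_*}\le\Big(S_{\alpha_*}+\frac Tg\Big)\Big\{\exp\Big(\frac{\Lambda+2\Omega}{n-1}\Big)-1\Big\}.\tag{9}$$
The first factor is at most $(1+1/g)\|y\|^2=O_p(n)$. The second is $o(\Delta/n)$, because $\Lambda+2\Omega=o(\Delta)$ and $\Delta\le n$. Thus the right side of (9) is $o_p(D_*)$, and (8) yields (3). □

### 2.2 Loss efficiency

The same condition governs the loss. In particular, $g$ need not tend to infinity.

**Theorem 2** *For either the least squares or the Bayes estimator, parts* (a) *and* (b) *of Theorem 1 hold with "$\Delta$-efficient" in place of "$\Delta$-consistent".*

*Proof of part (a).* Let $\Pi_\alpha=P_\alpha-P_\emptyset$. For any $a\in[0,1]$,
$$\mu-\hat\mu_\alpha=(I-a\Pi_\alpha)(I-P_\emptyset)\mu-(P_\emptyset+a\Pi_\alpha)\xi.$$
The second vector has norm at most $\|P_\alpha\xi\|$. Computing the norm of the first gives
$$\big|\sqrt{L(\alpha)}-\sqrt{B(\alpha)}\big|\le\|P_\alpha\xi\|,\qquad B(\alpha)=(1-a)^2D(\emptyset)+a(2-a)D(\alpha).\tag{10}$$
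Now $B(\alpha)\ge D_*$ and $W=o_p(D_*)$, so $L(\alpha)/B(\alpha)\xrightarrow{p}1$ uniformly in $\alpha$ and $a$. The function $B$ is minimized at $\alpha_*$, and $B(\hat\alpha)/B(\alpha_*)\le D(\hat\alpha)/D_*$. Hence (3) implies (4). □

Part (b) is proved in the Appendix. The proofs of part (a) of both theorems apply unchanged to any nonempty subfamily of $\mathcal A$, such as a nested family or the family without the null model.

**Corollary 1** *Let $F$ be any error distribution with finite variance, and assume* (A.3).

**(a)** *For all-subsets selection, $k=p$, each of $\Delta$-consistency and $\Delta$-efficiency is equivalent to*
$$p\log(1+g)=o(\Delta).$$
*If $p\asymp n^b$, $g=cn^r$ with $r\ge0$, and $\Delta=n^{1-s}$, this says exactly that $s<1-b$.*

**(b)** *For $\Delta=n$ and any $p$, both properties hold if $k\log\{ep(1+g)/k\}=o(n)$.*

*Proof* In (a), $\Phi=p=O(\Lambda)$ by (6). For (b), splitting the maximum in (5) at $v=\delta$ gives $\Phi\le N\int_0^\delta q+H/\delta$ for every $\delta\in(0,1)$. So $H=o(n)$ implies $\Phi=o(n)$. □

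### 2.3 The boundary case

When the penalty is the dominant term in (7), we can also find the size of the failure at the boundary.

**Theorem 3** *Suppose that $\Phi+\Omega=o(\Lambda)$ and $\Lambda=o(n)$, and let $0<\kappa<\infty$. For every sequence satisfying* (A.1) *and $\Lambda/D_*\to\kappa$,*
$$D(\hat\alpha)/D_*\le1+\kappa+o_p(1).$$
*For each $\kappa'\in(0,\kappa)$ there is such a sequence, with orthonormal regressors, for which the ratio tends to $1+\kappa'$ in probability. Both statements also hold for the ratio* (4) *with the least squares estimator.*

### 2.4 Arbitrary selection rules

The term $\Lambda$ comes from the prior, whereas $\Phi$ limits every method. In the next result a rule is any measurable, possibly randomized, choice of $\hat\alpha\in\mathcal A$ based on $(X,y)$. It may use knowledge of $F$ and $\Delta$.

**Theorem 4** *Let $F$ be regular and $k=o(n)$. Let the loss be defined with a nonrandom $a=a_n\in[a_0,1]$, where $a_0>0$. If some rule is $\Delta$-efficient, then $\Phi=o(\Delta)$. If $p/k\to\infty$, the same conclusion holds when some rule is $\Delta$-consistent.*

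Some restriction on $p/k$ is needed in the last sentence, since for $k=p$ a model spanning all the columns always minimizes $D$.

## 3 Mixtures of g-priors and empirical Bayes

We now consider the three ways of avoiding a fixed $g$ that are described in Liang et al. (2008); see also George and Foster (2000).

- A *mixture rule* maximizes $w_\alpha\int m_\alpha(g)\,\pi_\alpha(dg)$, where $\pi_\alpha$ is a probability distribution.
- The *local empirical Bayes rule* maximizes $w_\alpha m_\alpha(\hat g_\alpha)$, where $\hat g_\alpha$ maximizes $m_\alpha$ over $g\ge0$.
- The *global empirical Bayes rule* maximizes $w_\alpha m_\alpha(\hat g)$, where $\hat g$ maximizes $\sum_\alpha w_\alpha m_\alpha(g)$ over $g\ge0$.

The corresponding Bayes estimators take $a$ to be, respectively, the posterior mean of $g/(1+g)$ under model $\alpha$, its value at $\hat g_\alpha$, and its value at $\hat g$. The rules may be defined arbitrarily if some $S_\alpha$ is zero.

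For mixtures we assume

(A.4) there is $C_0\ge1$ such that $\pi_\alpha\big([\,n/j,\,(en/j)^{C_0}]\big)\ge(en/j)^{-C_0j}$ whenever $|\alpha|=j\ge1$.

*Remark 2* The usual mixtures satisfy (A.4). Under the Zellner–Siow prior $n/g$ is $\chi_1^2$, so the mass of $[n/j,2n/j]$ is at least $ce^{-j/2}$. This mass is at least $c(n/j)^{-C}$ for the hyper-$g$ prior and at least $c/j$ for the hyper-$g/n$ prior. It is at least $c$ for the recommended robust prior of Bayarri et al. (2012).

**Theorem 5** *Consider either empirical Bayes rule, or a mixture rule satisfying* (A.4). *Assume* (A.3).

**(a)** *The rule is $\Delta$-consistent, and is $\Delta$-efficient for both the least squares estimator and its own Bayes estimator, if*
$$k\log(en/k)+\Phi=o(\Delta).\tag{11}$$

**(b)** *Suppose that $k\to\infty$, that $k=o(n)$, and that $p=O(k)$ or $F$ is regular. Then* (11) *is necessary for $\Delta$-consistency, and also for $\Delta$-efficiency with the least squares estimator.*

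## 4 On the choice of g

Take equal model probabilities, $k=o(n)$ and
$$\log(1+g)=O\{\log(ep/k)\}.\tag{12}$$
Then $\Phi=o(\Delta)$ already implies (7), by (6). Theorems 2 and 4 therefore show that, for every regular $F$ and every $\Delta$, *the g-prior rule is $\Delta$-efficient whenever any rule is*. The rule achieves this without knowing $F$, even though its normal likelihood may be wrong. If $p\ge n^c$ and $k\le p^{1-c}$ for some $c>0$, the familiar choices $g=n$, $p^2$ and $n^2$ all satisfy (12).

For all-subsets selection, (12) means that $g$ is bounded. The threshold for $\Delta$ is then $p$, which is the best possible. For $p\to\infty$ it is $p\log(en/p)$ for the rules of Sect. 3, and $p\log n$ for $g=n^r$ with $r>0$. With bounded $g$ one should estimate by least squares after selection, since by (10) the Bayes estimator carries the bias term $(1-a)^2D(\emptyset)$ under every model.

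There is a reason to take $g$ large nevertheless. MSC (Remark 3) show that, for $p=n^b$, concentration of the posterior on a true null model requires $r>2b$. Our results give the price of such a choice when all the models are false, namely a factor $\log n$ in the threshold. By Theorem 3, the worst excess distance at the boundary is asymptotically $rp\log n$.

## 5 Concluding remarks

We have found how far the truth must be from the model space for selection with a g-prior to match the best candidate. For all-subsets selection with fixed $g$, the answer is complete under a finite variance alone.

Two limitations should be noted. The necessary conditions concern guarantees over all designs, and a particular design may allow a smaller $\Delta$. Also, when $p/k$ is unbounded we have proved the necessity of $\Phi=o(\Delta)$ only for regular errors. A version of $\Phi$ that depends on the given design would be of interest.

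## 6 Appendix

*Proof of Lemma 1.* If $H=n$, then $EW\le E\|\xi\|^2=n=\Phi$. So assume $H=k\log(ep/k)$, and put $V=\Phi/H$. Let
$$b_i=\xi_i1\{\xi_i^2\le q(\varepsilon)\},\qquad t_i=\xi_i-b_i,$$
so that $\xi=(b-Eb)+(t-Et)$. We bound the second part using the dimension of the whole design, and the first using the number of models. Recall that $\xi_1^2$ has the distribution of $q(U)$, with $U$ uniform on $(0,1)$.

The ranges of all the $\tilde P_\alpha$ lie in one subspace of dimension at most $N+2\le 3N$. Also $Et_1^2\le\int_0^\varepsilon q$. Hence
$$E\max_\alpha\|\tilde P_\alpha(t-Et)\|^2\le3N\varepsilon\bar q(\varepsilon)=\frac{3H\bar q(\varepsilon)}{\log(e/\varepsilon)}\le3\Phi.$$

Next, $b_1^2$ is stochastically at most $q(\max(U,\varepsilon))$. By (5) and $q\le\bar q$, this is at most $V\log(e/U)$. Thus
$$E\exp\{b_1^2/(4V)\}\le E(e/U)^{1/4}<2.$$
The centering and summation properties of sub-Gaussian variables (Vershynin 2018, Lemma 2.6.8 and Proposition 2.6.1) now give a universal $C$ such that
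$$E\exp\big[\{z'(b-Eb)\}^2/(CV)\big]\le2\quad\text{for every unit vector }z.$$

Take a $1/2$-net, with at most $5^{k+2}$ points, of the unit sphere in the range of each $\tilde P_\alpha$. Since $|\mathcal A|\le(ep/k)^k=e^H$, the union $Z$ of these nets has at most $e^{6H}$ points. By Jensen's inequality,
$$E\max_\alpha\|\tilde P_\alpha(b-Eb)\|^2\le4E\max_{z\in Z}\{z'(b-Eb)\}^2\le4CV\log(2e^{6H})\le28C\Phi.$$
Combining the two bounds proves the lemma. □

**Conventions for the converses.** We use the vectors
$$x_j=\Big(\sqrt{2/n}\,\cos\{\pi j(i-\tfrac12)/n\}\Big)_{i=1}^n,\qquad 1\le j\le n-1.$$
They are orthonormal and orthogonal to $\mathbf 1$. The *cosine design* is $X=(x_1,\dots,x_k)$, and $S_{\rm full}$ denotes the residual sum of squares of its full model.

It suffices to construct a counterexample along a subsequence. For the other $n$ one can use the cosine design with $\mu=\sqrt n\,x_{k+1}$.

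To refute (4), it suffices to find a scale $\Gamma$ such that $\min L=O_p(\Gamma)$ and $L(\hat\alpha)-\min L\ge c\Gamma$ with probability bounded away from zero. The same applies to (3), with $D$ in place of $L$.

*Proof of Theorems 1(b) and 2(b).* Suppose that $\Lambda\ne o(\Delta)$, and put $\Gamma=\min(\Lambda,n)$. Pass to a subsequence on which $\Delta=O(\Gamma)$ and $\Gamma/n$ converges. Then $\Omega=o(\Lambda)$. Use the cosine design with
$$\mu=\theta\sum_{j=1}^kx_j+\sqrt\Gamma\,x_{k+1},\qquad\theta^2=\eta\Gamma/k,\tag{13}$$
where the constant $\eta>0$ will be chosen shortly. This sequence is admissible, with $D(\alpha)=\Gamma+(k-|\alpha|)\theta^2$.

The quantity $S_{\rm full}$ does not depend on $\eta$. If $\Gamma=o(n)$, then $k=o(n)$ and $S_{\rm full}/n\xrightarrow{p}1$. Otherwise $S_{\rm full}\ge(x_{k+1}'y)^2=\Gamma\{1+o_p(1)\}$. In either case there is $c_0>0$ such that $S_{\rm full}\ge c_0n$ with probability tending to one. Take $\eta=c_0/5$.

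Let $J=\{j\le k:|x_j'\xi|\le\theta/2\}$. The number $\theta$ is bounded away from zero. By Lindeberg's theorem, $x_j'\xi$ is asymptotically standard normal, uniformly in $j$. Thus $E|J|\ge2c_1k$ for some $c_1>0$ and all large $n$. Since $|J|\le k$, it follows that $P(|J|\ge c_1k)\ge c_1$.

Let $d=|J\cap\hat\alpha|$. Deleting these $d$ regressors from $\hat\alpha$ increases its residual sum of squares by at most
$$\tfrac94d\theta^2\le\tfrac94d\eta\log(1+g).$$
If $S_{\rm full}\ge c_0n$, the last term of (2) therefore increases by at most $\frac9{20}d\log(1+g)$, while the dimension penalty falls by $d\log(1+g)$. As $\hat\alpha$ minimizes $\Psi$, we must have $\frac12d\log(1+g)\le2\Omega$. Hence $d\le4k\Omega/\Lambda=o(k)$.

With probability at least $c_1-o(1)$, then, $\hat\alpha$ omits at least $c_1k/2$ members of $J$. Adding any one of them reduces $D$ by $\theta^2$. It reduces $L$ by
$$\theta^2-(\theta-ax_j'y)^2\ge\theta^2\{1-(1-a/2)^2\}\ge a\theta^2/2.$$
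These reductions add, by orthogonality, and $a$ is bounded away from zero. Since $D_*=\Gamma$ and $L(\emptyset)=O_p(\Gamma)$, both (3) and (4) fail. So $\Lambda=o(\Delta)$ is necessary.

Now suppose that $\Lambda=o(\Delta)$ but $\Delta=O(\Phi)$ along a subsequence. Along it $k=o(\Phi)$, so $N/k\to\infty$ by (6). This is impossible if $p=O(k)$. If $F$ is regular, Case 1 in the proof of Theorem 4 below shows that (3) and (4) fail. □

*Proof of Theorem 3.* Since $k\le\Phi=o(\Lambda)$, we have $g\to\infty$. Also $W=o_p(D_*)$, so (8) holds. As $D_*=o(n)$, it follows that $S_{\alpha_*}+T/g=n\{1+o_p(1)\}$. Now (8) and (9) give
$$D(\hat\alpha)\le(D_*+\Lambda)\{1+o_p(1)\},$$
which is the upper bound.

For the second claim, use the mean in (13) with $\Gamma=\Lambda/\kappa$ and $\eta=\kappa'$. Then $\theta^2=(\kappa'/\kappa)\log(1+g)$, and every $D(\alpha)$ is $O(\Lambda)=o(n)$. Substitute (8) in (2) and expand the logarithm. Uniformly in $\alpha$,
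$$\Psi(\alpha)-\Psi(\emptyset)=|\alpha|(1-\kappa'/\kappa)\log(1+g)+o_p(\Lambda).$$
Hence $|\hat\alpha|=o_p(k)$ and $D(\hat\alpha)/D_*\xrightarrow{p}1+\kappa'$. The statements about the loss follow from (10) with $a=1$. □

The proof of Theorem 4 uses the following lemma. It says that a random shift of size about $\sqrt{\bar q(u)}$ can be mistaken for an error of a kind that occurs with probability about $u$.

**Lemma 2** *Let $F$ be regular and $0<\delta<1$. There is $C_\delta\ge1$, depending only on $F$ and $\delta$, with the following property. For each $u\in(0,1/2]$ there is a real number $x$ such that*
$$\bar q(u)/C_\delta\le x^2\le C_\delta/u$$
*and such that, if $A$ is uniform between $x$ and $2x$ and independent of $\xi_1$, then*
$$P(\xi_1+A\in G)\le\delta+C_\delta u^{-1}P(\xi_1\in G)\quad\text{for all Borel sets }G.$$

Its proof follows that of the theorem.

*Proof of Theorem 4.* Suppose that $\Delta=O(\Phi)$ along a subsequence. We may assume that, along it, $N/k$ either tends to infinity or is bounded. If $p/k\to\infty$, only the first case occurs. Let $\mathbf u_1,\dots,\mathbf u_n$ be the coordinate vectors, and put $z=(\mathbf u_{n-1}-\mathbf u_n)/\sqrt2$.

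*Case 1: $N/k\to\infty$.* We place one random spike in each of several groups of coordinates, a standard device in sparse estimation (Johnstone 2019, Chap. 8). The design is arranged so that a single regressor can fit several spikes.

Set
$$\delta=a_0/64,\qquad K=C_\delta/\delta^2,\qquad \ell_0=\lceil2K\rceil,\qquad\eta=1/(4\ell_0).$$
Let $v$ attain the maximum in (5), and define
$$\ell=\max\{\ell_0,\lfloor\eta/v\rfloor\},\qquad h=\max\Big\{1,\Big\lfloor\frac{\eta H}{k\log(e/v)}\Big\rfloor\Big\},\qquad u=K/\ell\le\tfrac12.$$
We claim that, for large $n$,
$$kh\ell\le n/4,\qquad k\ell^h\le p.\tag{14}$$
By (6), $v\ge\varepsilon\ge k/N$. If $h=1$, then $k\ell\le\max(k\ell_0,\eta N)\le N/4$, which gives (14). If $h\ge2$, we use $\ell\le\ell_0/v$ and $v\log(e/v)\ge H/N$ to obtain
$$kh\ell\le\eta\ell_0N=N/4,\qquad h\log\ell\le\eta(H/k)\log\ell_0\le\tfrac14\log(ep/k).$$
Since $p/k\to\infty$, (14) follows again.

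Take $x$ from Lemma 2 and put $\Gamma=khx^2$. Then $\Gamma\le C_\delta kh\ell/K\le n$. In the other direction, $h\ge\eta H/\{2k\log(e/v)\}$ and $u\le2Kv/\eta$. Also $\bar q(u)\ge\min(1,v/u)\,\bar q(v)$. Therefore
$$c\Phi\le\Gamma\le n.\tag{15}$$
In particular $k=o(\Gamma)$, by (6).

Divide the first $kh\ell$ coordinates into $k$ blocks, each consisting of $h$ groups of size $\ell$. For each block, consider all sets that contain exactly one coordinate from each of its groups. The centered indicator vectors of these sets are the regressors. There are $k\ell^h\le p$ of them.

Independently in each group, mark one coordinate uniformly at random and give it an independent value distributed as $A$. Let $\zeta$ have these values at the marked coordinates and zeros elsewhere. Put
$$\mu=\zeta+\sqrt\Gamma\,z.$$
The vector $z$ is orthogonal to $\zeta$ and to every model. Hence
$$\|\mu\|^2\le5\Gamma,\qquad D(\alpha)=\|\mu\|^2-\|P_\alpha\zeta\|^2\ge\Gamma.$$
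By (15), every sequence of realizations is admissible. Let $\alpha_0$ consist of the $k$ regressors formed from the marked coordinates. Its model contains the $k$ corresponding disjoint indicator vectors, so
$$\|P_{\alpha_0}\zeta\|^2\ge k(hx)^2/h=\Gamma.\tag{16}$$

Call a coordinate *covered* if it belongs to the set defining some regressor in $\hat\alpha$. At most $kh$ coordinates are covered. So at most $\delta kh$ groups contain more than $1/\delta$ covered coordinates.

Fix a group. For $i$ in this group, let $E_i$ be the event that $i$ is covered and the group has at most $1/\delta$ covered coordinates. Let $P_0$ be the distribution obtained by removing the spike from this group. Apply Lemma 2 conditionally on the observations other than $y_i$ and on any randomization of the rule. This gives
$$P(E_i\mid i\text{ is marked})\le\delta+C_\delta u^{-1}P_0(E_i).$$
Since $\sum_iP_0(E_i)\le1/\delta$, the average of the left side over the group is at most $\delta+C_\delta/(u\ell\delta)=2\delta$. Consequently the number $M$ of covered marked coordinates satisfies $EM\le3\delta kh$.

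The selected model lies in the span of the covered coordinate vectors and the indicator of the uncovered coordinates. As $n-kh\ge kh\ell\ge kh/\delta$,
$$\|P_{\hat\alpha}\zeta\|^2\le4x^2M+\frac{(2xkh)^2}{n-kh}\le4x^2M+4\delta\Gamma.$$
The expectation is at most $16\delta\Gamma=a_0\Gamma/4$. Fix a realization of $\zeta$ for which the conditional expectation obeys this bound. By Markov's inequality, with probability at least $1/2$,
$$L(\hat\alpha)\ge D(\hat\alpha)\ge\|\mu\|^2-a_0\Gamma/2.$$

On the other hand, $E\|P_{\alpha_0}\xi\|^2=k+1=o(\Gamma)$. So (16) and (10) give
$$D(\alpha_0)\le\|\mu\|^2-\Gamma,\qquad L(\alpha_0)\le\|\mu\|^2-a_0\Gamma+o_p(\Gamma).$$
Both (3) and (4) fail.

*Case 2: $N/k$ is bounded.* Now $\Delta=O(k)$ by (6). The mean of $F$ is interior to its support. By unimodality there are $\theta,c_0>0$ such that the density is at least $c_0$ on $[-\theta,\theta]$. Use the centered versions of $\mathbf u_1,\dots,\mathbf u_k$ as regressors, and let
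$$\mu=\sqrt k\,z+\sum_{i\le k}\theta_i\mathbf u_i,$$
with the $\theta_i$ independent and uniform on $\{0,\theta\}$. Every sequence of realizations is admissible.

The vector $P_\alpha y$ agrees with $y$ on $\alpha$, and elsewhere it equals the mean of the remaining observations. Both this mean and $\bar y$ are $\bar\xi+O_p(k/n)$, uniformly in $\alpha$. Because $k=o(n)$, the vector $\hat\mu_\alpha$ is uniformly within $o_p(\sqrt k)$ of $\bar\xi\mathbf 1+a\sum_{i\in\alpha}y_i\mathbf u_i$. Hence, uniformly in $\alpha$,
$$L(\alpha)=k+n\bar\xi^2+\sum_{i\le k}\big(\theta_i-ay_i1\{i\in\alpha\}\big)^2+o_p(k).\tag{17}$$

Say that the rule *errs* at $i$ if $y_i\in[\theta/2,\theta]$ and it either includes $i$ when $\theta_i=0$ or omits $i$ when $\theta_i=\theta$. Both possible densities of $y_i$ are at least $c_0$ on this interval. So the rule errs at $i$ with probability at least $2c_1$, where $c_1=c_0\theta/8$.

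For some fixed $(\theta_1,\dots,\theta_k)$, it therefore errs at least $c_1k$ times with probability at least $c_1$. Correcting one error lowers the sum in (17) by at least $a_0^2\theta^2/4$. Since $L(\emptyset)=O_p(k)$, (4) fails. □

*Proof of Lemma 2.* Constants in this proof depend only on $F$ and $\delta$. Let $f$ be the density, and let $z_-$ and $z_+$ be its quantiles of orders $\delta/2$ and $1-\delta/2$. By unimodality, there is $\gamma>0$ such that $f\ge c$ on $[z_--\gamma,z_++\gamma]$.

Put $t=\sqrt{q(u)}$. Regularity gives
$$q(u/2)\le\bar q(u/2)\le2\bar q(u)\le2C_Ft^2.$$
Thus $P(t\le|\xi_1|\le\sqrt{2C_F}\,t)\ge u/2$. It follows that $f(z_0)\ge cu/t$ at some point with $|z_0|\ge t$. Suppose that $z_0\ge t$; the other case follows by reflection and gives a negative $x$.

Set $x=\frac12\max(\gamma,t-z_+)$. Then $x\asymp\max(1,t)$. Since $\bar q(u)/C_F\le t^2\le1/u$, the required bounds on $x^2$ hold.

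Consider the interval $[z_-,z_++2x]$, whose right endpoint is $\max(z_++\gamma,t)$. By unimodality, $f\ge\min(c,cu/t)\ge c'u/x$ on it. The variable $\xi_1+A$ falls outside this interval with probability at most $\delta$. Inside it, the density of $\xi_1+A$ is at most $1/x\le f/(c'u)$. This proves the lemma. □

*Proof of Theorem 5.* Put $\Lambda_0=k\log(en/k)$ and $G_\alpha=T-S_\alpha=\|\Pi_\alpha y\|^2$. By (1),
$$-2\log m_\alpha(g)=(n-1)\log S_\alpha+U_\alpha(g),$$
where
$$U_\alpha(g)=|\alpha|\log(1+g)+(n-1)\log\Big\{1+\frac{G_\alpha}{(1+g)S_\alpha}\Big\}\ge0.$$
The inequalities $t/(1+t)\le\log(1+t)\le t$ give
$$\frac{(n-1)G_\alpha}{(1+g)T}\le U_\alpha(g)-|\alpha|\log(1+g)\le\frac{nG_\alpha}{(1+g)S_\alpha}.\tag{18}$$

Define $V_\alpha=-2\log\int e^{-U_\alpha/2}d\pi_\alpha$ for a mixture, and $V_\alpha=\min_{g\ge0}U_\alpha(g)$ for either empirical Bayes rule. In every case $V_\alpha\ge\min_gU_\alpha(g)\ge0$ and $V_\emptyset=0$. For all $\alpha$,
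$$(n-1)\log(S_{\hat\alpha}/S_\alpha)\le V_\alpha-V_{\hat\alpha}+2\Omega+2\log|\mathcal A|.\tag{19}$$
This is immediate for the mixture and local rules. For the global rule it follows from
$$w_{\hat\alpha}\sup_gm_{\hat\alpha}(g)\ge\frac1{|\mathcal A|}\sum_{\alpha'}w_{\alpha'}m_{\alpha'}(\hat g)\ge\frac{w_\alpha}{|\mathcal A|}\sup_gm_\alpha(g).$$

**(a)** Lemma 1 gives $W=o_p(\Delta)$, so (8) holds. Also $S_\alpha\ge\|(I-\tilde P_\alpha)y\|^2\ge\|\xi\|^2-W$. With probability tending to one, therefore, $n/2\le S_\alpha\le T\le Cn$ for all $\alpha$. We work on this event.

For $|\alpha|=j\ge1$, (18) shows that $U_\alpha(g)\le Cj\log(en/j)$ throughout the interval in (A.4). For the empirical Bayes rules we need only the point $g=n/j$. Thus, for all three rules,
$$V_\alpha\le Cj\log(en/j)\le C\Lambda_0.\tag{20}$$
Moreover $\log|\mathcal A|\le H\le\Phi$ for large $n$. Taking $\alpha=\alpha_*$ in (19), we find that $S_{\hat\alpha}-S_{\alpha_*}$ is bounded above by a quantity that is $o(\Delta)$. By (8), (3) follows.

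The proof of Theorem 2(a) is uniform in $a\in[0,1]$, provided that $a$ is common to all models. It therefore gives (4) for least squares and for the global empirical Bayes estimator.

For the other two Bayes estimators, $a=a_\alpha$ depends on the model. Under a mixture, the posterior mean of $e^{U_\alpha/2}$ is $e^{V_\alpha/2}$. By Jensen's inequality, the posterior mean of $U_\alpha$ is at most $V_\alpha$. For the local rule, $U_\alpha(\hat g_\alpha)=V_\alpha$. In both cases (18) and (20) yield
$$\|\hat\mu_\alpha-P_\alpha y\|^2=(1-a_\alpha)^2G_\alpha\le(1-a_\alpha)G_\alpha\le\frac{TV_\alpha}{n-1}\le C\Lambda_0.$$
So, uniformly in $\alpha$,
$$\big|\sqrt{L(\alpha)}-\sqrt{D(\alpha)}\big|\le\sqrt W+\sqrt{C\Lambda_0}=o_p(\sqrt{D_*}),$$
and (3) again implies (4).

**(b)** Suppose that $\Delta=O(\Lambda_0)$ along a subsequence. The assumptions on $k$ give $\Lambda_0=o(n)$ and $k+\log n=o(\Lambda_0)$. Use the cosine design with
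$$\mu=\sqrt n\,x_1+\theta\sum_{j=2}^kx_j+\sqrt{\Lambda_0}\,x_{k+1},\qquad\theta^2=\frac{\Lambda_0}{30k}.$$
This sequence is admissible, with $D_*=\Lambda_0$. We have $T/n\xrightarrow{p}2$ and $S_{\rm full}/n\xrightarrow{p}1$. The bounds below hold with probability tending to one.

By (20), $V_{\{1\}}=O(\log n)$. Also
$$(n-1)\log\frac{S_{\{1\}}}{S_{\rm full}}\le2\sum_{j=2}^k(x_j'y)^2=\Big\{\frac1{15}+o_p(1)\Big\}\Lambda_0.$$
Here $|\mathcal A|=2^k$, so (19) with $\alpha=\{1\}$ gives
$$V_{\hat\alpha}\le\{1/15+o_p(1)\}\Lambda_0.\tag{21}$$

Suppose that $1\in\alpha$ and $|\alpha|=j\ge k/2$. Then $G_\alpha\ge n/2$, while $T\le3n$. By (18), for large $n$ and all $g\ge0$,
$$U_\alpha(g)\ge\frac17\Big\{j\log(1+g)+\frac n{1+g}\Big\}\ge\frac j7\log\frac{en}j\ge\frac{\Lambda_0}{14}.$$
By (21), no such model is selected. So $\hat\alpha$ omits either $x_1$ or more than $k/2$ of the other regressors. In both cases
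$$L(\hat\alpha)\ge D(\hat\alpha)\ge(1+1/60)\Lambda_0.$$
The full model has distance $\Lambda_0$ and least squares loss $\Lambda_0+O_p(k)$. Thus (3) and (4) fail, and $\Lambda_0=o(\Delta)$ is necessary.

The necessity of $\Phi=o(\Delta)$ now follows as in the last paragraph of the proof of Theorem 1(b), with $\Lambda_0$ in place of $\Lambda$. □
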